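# Optimal Joint Learning of Heterogeneous Markov Networks in Near-Quadratic Time via Collision Pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery of the graph shared by $K$ discrete Markov networks on $p$ nodes is studied, where each network has its own arbitrary parameters and supplies only $n$ samples. For a single network, exhaustive search over neighborhoods can be avoided, but the known methods need far more than a constant number of samples from that network. We show that the search can be avoided with only four samples from each network. For pairwise networks whose union graph has bounded degree, and for every $n\ge4$, our algorithm runs in time $O(nKp^2\log p)$. It reports no false edge and finds every edge whose mean squared strength exceeds a constant times
$$\psi(n,K,p)=\frac1n\left(\sqrt{\frac{\log p}{K}}+\frac{\log p}{K}\right).$$
This threshold is optimal up to the constant, and recovery is impossible for $n\le3$. For interactions of order $r$, the factor $p^2$ becomes $p^r$. A variant handles unbounded degree under a width condition. No correlation decay, incoherence or similarity of parameters is assumed. The main tool is a pinning lemma for the measure obtained by conditioning four samples to agree.

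## 1. Introduction

A Markov network of order $r$ is a distribution on $[q]^p$ of the form
$$P(x)\propto\exp\Big(\sum_{|A|\le r}\phi_A(x_A)\Big).$$
Its graph joins two nodes when they are dependent given all other nodes. Structure learning asks for this graph from a number of samples that grows only logarithmically with $p$.

When the degree is at most $d$, one can test every candidate neighborhood in time $p^{O(d)}$ (Bresler, Mossel and Sly, 2008). Faster methods at first required correlation decay or incoherence (e.g., Ravikumar, Wainwright and Lafferty, 2010). Bresler (2015) removed these assumptions and learned every bounded-degree Ising model in near-quadratic time. Vuffray et al. (2016) improved the sample size, and Klivans and Meka (2017) replaced bounded degree by bounded width. Hamilton, Koehler and Moitra (2017) treated every alphabet and order in time about $p^r$.

Data often come from many subjects or environments that share a graph but not its parameters. Joint estimators were proposed by Guo et al. (2011) and Danaher, Wang and Witten (2014) for Gaussian networks, and by Guo et al. (2015) for discrete ones. They fit parameters to every network and are designed for a few networks with many samples each. Zhang, Zheng and Honorio (2021) and Xie and Honorio (2022) considered many networks with few samples each. They pool the data, which requires the networks to be suitably centered around one common model. Without centering, pooling fails. For instance, an isolated Ising edge with zero fields and a random sign in each network disappears from the pooled distribution.

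This leaves open whether the theorems of Bresler and of Hamilton, Koehler and Moitra have a counterpart for heterogeneous data. Can the shared graph be learned from a constant number of samples per network, with arbitrary parameters and long-range correlations, in time whose exponent does not depend on the degree? In this paper we prove that it can.

### 1.1 Main Contributions

Theorem 1 gives an algorithm with running time $O(nKp^r\log p)$ for every alphabet, every order $r$ and every $n\ge4$. It finds all edges above the threshold $C\psi(n,K,p)$, even when other edges are arbitrarily weak. Theorem 3 shows that unlimited computation improves neither the order of this threshold nor the requirement $n\ge4$.

Theorem 2 removes the degree bound for pairwise networks. In that setting there need not be any small set that separates two nodes. Four samples from each of $O(\log p)$ networks nevertheless suffice, in near-quadratic time, to find the edges that are strong in every network.

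Both algorithms rest on a collision pinning lemma (Lemma 4). For any weighting of the variables, it produces a conditioning set of constant size after which only a small weighted fraction of the variables is noticeably correlated with a given node. Some true neighbor remains correlated, so repeated reweighting isolates the neighborhood.

Optimality here refers to the dependence on $n$, $K$, $p$ and the edge strength. The constant $C$ is doubly exponential in $d$, as are the constants of Bresler (2015) and Hamilton, Koehler and Moitra (2017).

### 1.2 Comparison to Previous Results

The closest result is that of Xie and Honorio (2022). They recover a shared Ising graph from $nK\gtrsim d^3\log p$ pooled samples under incoherence, eigenvalue and centering conditions. We need none of these conditions and allow any alphabet and order, at the price of a worse dependence on $d$.

Canonne, Diakonikolas, Kane and Stewart (2018) observed that four samples give an unbiased estimate of a squared covariance. They also observed that mixtures of dependent and of independent distributions can agree on three samples. Our statistic and the first part of our converse adapt these observations. Applying such a statistic to every candidate neighborhood still costs $p^{\Omega(d)}$ time, and our contribution is to remove this cost.

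The greedy analysis of Bresler (2015) does not transfer. It bounds the size of the conditioning set $S$ by showing that each added node removes a fixed amount of conditional entropy. The mean of a four-sample statistic, however, is a quartic polynomial in the distribution $P_k$ of network $k$. Conditioning on $X_S=z$ therefore carries the weight $P_k(X_S=z)^4$, which cannot be divided out. These weights can differ between networks by factors exponential in $|S|$, so the entropy gains need not stay bounded below.

The usual pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) also relies on entropy. We use the log-convexity of collision probabilities instead, with a sampling device familiar from dependent random choice (Fox and Sudakov, 2011). The reweighting scheme is that of Clarkson (1995) and Brönnimann and Goodrich (1995). Lemma 2(b) is a scale-free version of the structural lemmas of Bresler and of Hamilton, Koehler and Moitra.

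### 1.3 Relationship to Latent Variable Models with Replicates

Suppose that subject $k$ has a hidden variable and provides $n$ replicates that are independent given this variable. Tan, Ning, Witten and Liu (2016) used replicates to learn the conditional graph when the hidden variable affects only the single-node terms. After conditioning on the hidden variables, our results apply when they alter the interactions as well. The hidden variables may have any dimension and any distribution.

## 2. Problem Formulation and Notations

Let $P_1,\dots,P_K$ be positive distributions on $[q]^p$, with $q\ge2$ and $p\ge3$. We observe $n$ samples from each, all independent. Let $\pi_{k,i}(x)\in\mathbb R^q$ be the law of $X_i$ under $P_k$ given $X_{-i}=x_{-i}$. The influence of $j$ on $i$ in network $k$, and its mean square, are
$$I^{(k)}_{ij}=\max_{x,x':\ x_{-j}=x'_{-j}}\tfrac12\|\pi_{k,i}(x)-\pi_{k,i}(x')\|_1,\qquad \alpha_{ij}^2=\frac1K\sum_{k=1}^K\big(I^{(k)}_{ij}\big)^2 .$$
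The *union graph* $G$ joins $i$ and $j$ if $\alpha_{ij}>0$. This relation is symmetric, because $I^{(k)}_{ij}=0$ exactly when $X_i$ and $X_j$ are independent given the rest.

For Ising models with couplings $\theta^{(k)}_{ij}$ and total local fields bounded by $\lambda$, the influence lies between $|\theta^{(k)}_{ij}|/\cosh^2\lambda$ and $|\theta^{(k)}_{ij}|$. Thus $\alpha_{ij}$ is comparable to the root mean square coupling.

### 2.1 Notations

The parameters $r\ge2$, $\delta>0$ and $d\ge1$ are known bounds on the order, the conditional probabilities and the degree. They are made precise in Section 3.1. Logarithms are natural.

We fix a node $i$ and suppress it in the notation. Its neighborhood in $G$ is $N$, so $\pi_k(x)$ depends only on $x_N$. An *item* is a nonempty set $J\subseteq[p]\setminus\{i\}$ with $|J|\le r-1$. There are at most $p^{r-1}$ items, and at most $D=d^{r-1}$ of them lie in $N$. The vector $e_J(x)$ is the indicator vector of the value $x_J$, and it has at most $Q=q^{r-1}$ entries. We define $e_i$ in the same way.

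For $S\subseteq[p]\setminus\{i\}$ and $z\in[q]^S$, let $\mu_{k,z}=P_k(\cdot\mid X_S=z)$, and put
$$v_k(z)=\mathrm E_{\mu_{k,z}}\|\pi_k-\mathrm E_{\mu_{k,z}}\pi_k\|_2^2,\qquad \omega_k(z)=\max_{x_S=x'_S=z}\|\pi_k(x)-\pi_k(x')\|_1 .$$
For any function $f_k(z)$, write
$$\langle f\rangle_S=\frac1K\sum_{k=1}^K\sum_{z\in[q]^S}P_k(X_S=z)^4f_k(z).$$
We use the four quantities
$$\Psi(S,J)=\big\langle\|\mathrm{Cov}_{\mu_{k,z}}(e_i,e_J)\|_F^2\big\rangle_S,\quad V(S)=\langle v\rangle_S,\quad \Omega(S)=\langle\omega^2\rangle_S,\quad Z(S)=\langle1\rangle_S .$$
Since $i\notin S\cup J$, we have $\mathrm{Cov}_{\mu_{k,z}}(e_i,e_J)=\mathrm{Cov}_{\mu_{k,z}}(\pi_k,e_J)$.

### 2.2 The Estimator

For two samples $X,X'$ from network $k$, let $\xi$ be the array whose block with index $z\in[q]^S$ is
$$\xi_z=\tfrac12\,\mathbf 1\{X_S=X'_S=z\}\,\big(e_i(X)-e_i(X')\big)\big(e_J(X)-e_J(X')\big)^{\mathsf T}.$$
Its Euclidean norm is at most $1$. Its mean $\Delta_k$ has blocks $P_k(X_S=z)^2\,\mathrm{Cov}_{\mu_{k,z}}(e_i,e_J)$.

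Let $m=\lfloor n/4\rfloor$. Form $2m$ disjoint pairs of samples, and let $\widehat\Delta_k$ and $\widehat\Delta'_k$ be the averages of $\xi$ over the first and the last $m$ pairs. Then
$$\widehat\Psi(S,J)=\frac1K\sum_k\widehat\Delta_k\cdot\widehat\Delta'_k$$
is unbiased for $\Psi(S,J)$. Write $\widehat\Psi_{\max}(S)=\max_J\widehat\Psi(S,J)$.

The algorithm uses the following parameters:
$$\kappa=\frac{\delta^{4d+2}}{(4q)^rD^2},\qquad b=\frac1D,\qquad \varepsilon=\frac{\kappa^2}{50D},$$
$$s_0=\big\lceil Q^2(4/\varepsilon)^4\big\rceil,\qquad \rho=\frac{Q^{-3s_0}}{2s_0},\qquad R=\Big\lceil\frac{32r\log p}{b\rho}\Big\rceil,\tag{1}$$
$$s_*=(r-1)(4dQ^3+1)s_0,\qquad L=(s_*+r+4)\log p,$$
$$\eta=\frac6m\Big(\sqrt{\frac LK}+\frac LK\Big),\qquad \tau=\frac{200\eta}{\kappa^2},\qquad \tau'=\frac{7q^3\tau}{\kappa}.$$

**Search at node $i$.** Give every item multiplicity one. Let $w$ denote the current multiplicities, normalized to sum to one. Repeat the following round at most $R$ times.

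1. Let $H$ be the set of nodes $j$ with $\sum_{J\ni j}w_J\ge1/(4ds_0Q^3)$.
2. Draw $s$ uniformly from $\{0,\dots,s_0-1\}$ and draw $J_1,\dots,J_s$ independently from $w$. Set $S=H\cup J_1\cup\dots\cup J_s$.
3. If $\widehat\Psi_{\max}(S)\le\tau$, stop and return $S$.
4. Let $F=\{J:\widehat\Psi(S,J)\ge\kappa\widehat\Psi_{\max}(S)/5\}$. If $w(F)\le b/2$, double the multiplicity of every item in $F$.

**Pruning.** If the search returns $S$, set $\widehat N(i)=\{j\in S:\widehat\Psi_{\max}(S\setminus\{j\})>\tau'\}$. Otherwise set $\widehat N(i)=\emptyset$. The output $\widehat G$ joins $i$ and $j$ if $j\in\widehat N(i)$ or $i\in\widehat N(j)$.

## 3. Main Results

### 3.1 Achievability and Converse

We use the following conditions.

**(C1)** For every $k$, $P_k(x)\propto\exp\big(\sum_{|A|\le r}\phi_{k,A}(x_A)\big)$.

**(C2)** Every entry of every $\pi_{k,i}(x)$ is at least $\delta$.

**(C3)** The graph $G$ has maximum degree at most $d$.

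**(C4)** Condition (C1) holds with $r=2$, and for some $\lambda\ge1$ and all $i$, $\ \sum_{j\ne i}\max_k\|\phi_{k,\{i,j\}}\|_\infty\le\lambda$.

**Theorem 1.** *Assume (C1)–(C3) and $n\ge4$. There is a constant $C=C(q,r,d,\delta)$ such that the algorithm of Section 2.2 uses at most $CnKp^r\log p$ arithmetic operations and, with probability at least $1-1/p$, its output satisfies*
$$\big\{\{i,j\}:\alpha_{ij}^2\ge C\psi(n,K,p)\big\}\subseteq\widehat G\subseteq G .$$

The next theorem places no restriction on the degree.

**Theorem 2.** *Assume (C2), (C4) and $n\ge4$, and let $\alpha\in(0,1]$. There are a constant $C=C(q,\lambda,\delta,\alpha)$ and an algorithm using at most $CKp^2\log p$ arithmetic operations with the following property. If $K\ge C\log p$, then with probability at least $1-1/p$,*
$$\big\{\{i,j\}:\min_kI^{(k)}_{ij}\ge\alpha\big\}\subseteq\widehat G\subseteq G .$$

The converse holds for all estimators, whatever their running time.

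**Theorem 3.** *Let $p\ge7$ and $0<\alpha\le1/(4q)$. Consider the families $(P_k)$ that satisfy (C2) and (C4) with $\delta=1/(2q)$ and $\lambda=2$, and whose union graph is either empty or a single edge with influence $\alpha$ in every network. If $n\le3$, or if $\alpha^2\le\psi(n,K,p)/8$, then every estimator has $\Pr(\widehat G\ne G)\ge1/2$ for some such family.*

Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6.

### 3.2 Implications

We first express the threshold as a number of networks.

**Corollary 1 (Exact Recovery).** *In the setting of Theorem 1, suppose that $\alpha_{ij}\ge\alpha$ on every edge of $G$. Then $\widehat G=G$ with probability at least $1-1/p$ whenever*
$$K\ge\Big(\frac{2C}{n\alpha^2}+\frac{4C^2}{n^2\alpha^4}\Big)\log p .$$

*Proof.* Each of the two terms of $C\psi(n,K,p)$ is then at most $\alpha^2/2$. ∎

For $n\ge\alpha^{-2}$, the requirement is $nK\gtrsim\alpha^{-2}\log p$, which is the order needed for a single network. For $n=4$, it is $K\gtrsim\alpha^{-4}\log p$. With $\alpha$ fixed and $K$ of this order, pairwise networks are learned in time $O(p^2\log^2p)$.

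The networks may also have edges of their own, in which case the union graph can have large degree.

**Corollary 2 (Private Edges).** *Assume (C1), (C2) and $n\ge4$, and let $G_0$ have degree at most $d$. Suppose that, for each node, at most $\nu K$ networks have an edge at that node outside $G_0$. Run the algorithm with $\eta+\nu$ in place of $\eta$. With probability at least $1-1/p$, the output is contained in $G_0$ and includes every pair with $\alpha_{ij}^2\ge C'(\psi(n,K,p)+\nu)$, where $C'=C'(q,r,d,\delta)$.*

*Proof.* At node $i$, drop the exceptional networks from $\langle\cdot\rangle_S$, keep the factor $1/K$, and let $N$ be the neighborhood of $i$ in $G_0$. Lemma 1 below applies to the reduced sum, by setting $\xi=0$ for the dropped networks. These networks contribute at most $\nu$ in absolute value to each $\widehat\Psi(S,J)$ and to each $\alpha^2_{ij}$. The rest of Section 4 uses only two facts about $N$: that $|N|\le d$, and that each retained $\pi_k$ depends only on $x_N$. ∎

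## 4. Proof of Theorem 1

The proof has three parts. We first relate the statistic to the residual dependence $\Omega(S)$. We then prove the pinning lemma, and finally analyze the search and the pruning. The first two lemmas are proved in Appendices A and B.

**Lemma 1.** *For fixed $i$, $S$ and $J$, with probability at least $1-4e^{-L}$,*
$$|\widehat\Psi(S,J)-\Psi(S,J)|\le\tfrac12\Psi(S,J)+\eta.\tag{2}$$

**Lemma 2.** *Part (a) holds for all positive distributions, and parts (b)–(d) hold under (C1)–(C3).*

*(a) $\Psi(S,J)\le V(S)\le\min\{\Omega(S),Z(S)\}$ for every item $J$.*

*(b) If $N\neq\emptyset$, some item $J\subseteq N$ has $\Psi(S,J)\ge\kappa\,\Omega(S)$.*

*(c) If $j\notin S\cup\{i\}$, then $\Omega(S)\ge4\delta^{4|S|}\alpha_{ij}^2$.*

*(d) If $j\in S\setminus N$, then $\Omega(S\setminus\{j\})\le q^3\,\Omega(S)$.*

For four configurations $x^1,\dots,x^4$, let $a_A$ be the indicator that they all agree on $A$. Given a probability vector $w$ on the items, define the *collision rate* $c=\sum_Jw_Ja_J\in[0,1]$. The next lemma shows that a function can be correlated with many items only if the collision rate fluctuates.

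**Lemma 3.** *Let $X^1,\dots,X^4$ be independent with law $\mu$. For every vector-valued function $f$,*
$$\sum_Jw_J\|\mathrm{Cov}_\mu(f,e_J)\|_F^2\le Q^{1/2}\,\mathrm{Var}(c)^{1/4}\;\mathrm E_\mu\|f-\mathrm E_\mu f\|_2^2 .$$

*Proof.* Stack the vectors $\sqrt{w_J}\,e_J$ into one vector $Y$, and let $\Gamma$ be its covariance matrix. For a coordinate $f_a$ of $f$ and a unit vector $t$,
$$\mathrm{Cov}(f_a,t\cdot Y)^2\le\mathrm{Var}(f_a)\,t^{\mathsf T}\Gamma t\le\mathrm{Var}(f_a)\|\Gamma\|_F .$$
We maximize over $t$ and sum over $a$. It remains to show that $\|\Gamma\|_F^4\le Q^2\,\mathrm{Var}(c)$.

Let $C_{Jy,J'y'}=\mathrm{Cov}_\mu(\mathbf 1\{X_J=y\},\mathbf 1\{X_{J'}=y'\})$. The Cauchy–Schwarz inequality gives
$$\|\Gamma\|_F^4=\Big(\sum_{J,J',y,y'}w_Jw_{J'}C_{Jy,J'y'}^2\Big)^2\le Q^2T,\qquad T:=\sum_{J,J',y,y'}w_Jw_{J'}C_{Jy,J'y'}^4 .$$
Now compare
$$c=\sum_{J,y}w_J\prod_{t=1}^4\mathbf 1\{X^t_J=y\}\quad\text{with}\quad c^\circ=\sum_{J,y}w_J\prod_{t=1}^4\big(\mathbf 1\{X^t_J=y\}-\mu(X_J=y)\big).$$
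By independence, $\mathrm Ec^\circ=0$ and $\mathrm E[cc^\circ]=\mathrm E[(c^\circ)^2]=T$. Hence $T=\mathrm{Cov}(c,c^\circ)\le\sqrt{T\,\mathrm{Var}(c)}$, so $T\le\mathrm{Var}(c)$. ∎

**Lemma 4 (Collision pinning).** *Let $\varepsilon\in(0,1]$, and define $s_0$ and $\rho$ by (1). Fix $H\subseteq[p]\setminus\{i\}$, a probability vector $w$ on the items, and a set $B$ of items with $w(B)\le1/(4s_0Q^3)$. Let $u_k:[q]^H\to[0,\infty)$ satisfy $v_k(z)\le u_k(z_H)$ for all $S\supseteq H$ and $z\in[q]^S$. Put $U(S)=\langle u_k(z_H)\rangle_S$ and assume $U(H)>0$.*

*Draw $S$ as in step 2 of the search. With probability at least $\rho$, no drawn item lies in $B$ and*
$$\sum_Jw_J\Psi(S,J)\le\varepsilon\,U(S).\tag{3}$$

*Proof.* For fixed $s$, write $S_s=H\cup J_1\cup\dots\cup J_s$ and $M_s=\mathrm E\,U(S_s)$. We have
$$U(S)=\frac1K\sum_k\mathrm E_{P_k^{\otimes4}}\big[a_S\,u_k(X^1_H)\big],$$
so $U$ is nonincreasing in $S$. Since $a_{S_s}=a_H\prod_ta_{J_t}$, averaging over the items gives
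$$M_s=\frac1K\sum_k\mathrm E_{P_k^{\otimes4}}\big[a_H\,u_k(X^1_H)\,c^s\big].$$
This is positive, because $U(H)>0$ and $c=1$ whenever the four configurations coincide.

*Construction of the collision measure.* Let $\Lambda_s$ be the probability law that gives $(k,J_1,\dots,J_s,x^1,\dots,x^4)$ the mass
$$\frac1{KM_s}\Big(\prod_{t=1}^sw_{J_t}\Big)\Big(\prod_{t=1}^4P_k(x^t)\Big)a_{S_s}\,u_k(x^1_H).$$
Under $\Lambda_s$ the four configurations share a value $z$ on $S_s$. The tuple $\mathcal T=(k,J_1,\dots,J_s,z)$ has mass
$$\frac1{KM_s}\Big(\prod_{t=1}^sw_{J_t}\Big)P_k(X_{S_s}=z)^4\,u_k(z_H).\tag{4}$$
Given $\mathcal T$, the four configurations are independent with law $\mu_{k,z}$.

*Evaluation of the variance of $c$.* Put $\theta_s=M_{s+1}/M_s$. Under $\Lambda_s$ we have $\mathrm Ec=\theta_s$ and $\mathrm Ec^2=\theta_s\theta_{s+1}$. Four independent draws from one law on at most $Q$ points agree with probability at least $Q^{-3}$. Conditioning on $\mathcal T$ therefore gives $Q^{-3}\le\theta_s\le1$. It follows that
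$$0\le\mathrm{Var}_{\Lambda_s}(c)=\theta_s(\theta_{s+1}-\theta_s)\le\theta_{s+1}-\theta_s .$$
These bounds telescope, so some $s\in\{0,\dots,s_0-1\}$ has $\mathrm{Var}_{\Lambda_s}(c)\le1/s_0$. Fix this $s$.

Apply Lemma 3 with $\mu=\mu_{k,z}$ and $f=\pi_k$, and use (4). Jensen's inequality and the law of total variance then yield
$$\mathrm E\sum_Jw_J\Psi(S_s,J)\le M_sQ^{1/2}\,\mathrm E_{\Lambda_s}\big[\mathrm{Var}(c\mid\mathcal T)^{1/4}\big]\le M_sQ^{1/2}s_0^{-1/4}\le\frac{\varepsilon M_s}4 .\tag{5}$$

*Evaluation of the success probability.* By (5),
$$\mathrm E\big[U(S_s)\mathbf 1\{(3)\text{ fails}\}\big]\le M_s/4 .$$
For $1\le t\le s$, omitting $J_t$ from the union can only increase $U$. Hence
$$\mathrm E\big[U(S_s)\mathbf 1\{J_t\in B\}\big]\le w(B)M_{s-1}\le w(B)Q^3M_s\le\frac{M_s}{4s_0}.$$
The event $\mathcal G$ in the statement thus satisfies $\mathrm E[U(S_s)\mathbf 1_{\mathcal G}]\ge M_s/2\ge Q^{-3s_0}M_0/2$. Since $U(S_s)\le U(H)=M_0$, it has probability at least $Q^{-3s_0}/2$. Step 2 selects this $s$ with probability $1/s_0$. ∎

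The following lemma is the standard analysis of reweighting. It does not depend on how $S$ or $F$ is chosen, or on the stopping rule.

**Lemma 5.** *Fix the data and $b,\rho\in(0,1]$, and define $R$ by (1). Suppose that some fixed probability vector $\beta$ on the items has $\beta(F)\ge b$ in every round that does not stop. Suppose also that, given any past, a round stops or doubles with probability at least $\rho$. Then the search stops within $R$ rounds with probability at least $1-p^{-8}$.*

*Proof.* The potential $\sum_J\beta_J\log w_J$ is initially at least $-(r-1)\log p$ and is never positive. Each doubling raises it by
$$\beta(F)\log2-\log(1+w(F))\ge b\big(\log2-\tfrac12\big)\ge b/6 .$$
There are therefore at most $6(r-1)\log p/b<R\rho/2$ doublings.

Call a round successful if it stops or doubles, and count all rounds after stopping as successful. The number of successes stochastically dominates a $\mathrm{Binomial}(R,\rho)$ variable. By the Chernoff bound, it is below $R\rho/2$ with probability at most $e^{-R\rho/8}\le p^{-8}$. ∎

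We now complete the proof of the theorem.

*Analysis of the estimates.* Since $\sum_j\sum_{J\ni j}w_J\le r-1$, we have $|H|\le4(r-1)ds_0Q^3$. Every conditioning set used by the algorithm thus has at most $s_*$ nodes. There are at most $p^{s_*+r}$ triples $(i,S,J)$ with $|S|\le s_*$. By Lemma 1, inequality (2) holds for all of them with probability at least $1-4p^{-4}$. Fix data for which it does. By Lemma 2(a) and (b),
$$\tfrac12\kappa\,\Omega(S)-\eta\le\widehat\Psi_{\max}(S)\le\tfrac32\Omega(S)+\eta.\tag{6}$$
This includes the case $N=\emptyset$, in which $\Omega(S)=0$.

*Analysis of the search.* Consider a round that does not stop. By (6) and the definition of $\tau$,
$$0<\eta\le\kappa^2\Omega(S)/100 .$$
In particular $N\ne\emptyset$ and $\widehat\Psi_{\max}(S)\le2\Omega(S)$. The item $J\subseteq N$ from Lemma 2(b) satisfies
$$\widehat\Psi(S,J)\ge\tfrac25\kappa\,\Omega(S)\ge\kappa\widehat\Psi_{\max}(S)/5,$$
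so it belongs to $F$. If $\beta$ is uniform on the items contained in $N$, then $\beta(F)\ge1/D=b$.

In the same round, every $J\in F$ satisfies $\frac32\Psi(S,J)+\eta\ge\frac2{25}\kappa^2\Omega(S)$. Hence
$$\Psi(S,J)\ge\kappa^2\Omega(S)/25\qquad\text{for all }J\in F.\tag{7}$$

We next show that each round stops or doubles with probability at least $\rho$. If $\Omega(H)=0$, then $\Omega(S)=0$ for all $S\supseteq H$, and the round stops.

Otherwise we apply Lemma 4 with $u_k=\omega_k^2$ on $[q]^H$. This choice is allowed because $v_k(z)\le\omega_k(z)^2\le\omega_k(z_H)^2$. Let $B$ consist of the items that meet $N\setminus H$. The definition of $H$ gives $w(B)\le1/(4s_0Q^3)$.

On the event of Lemma 4 we have $S\cap N=H\cap N$, so $\omega_k(z)=\omega_k(z_H)$ and $U(S)=\Omega(S)$. If the round does not stop, (3) and (7) give $w(F)\le25\varepsilon/\kappa^2=b/2$, and the round doubles. By Lemma 5, all $p$ searches stop with probability at least $1-p^{-7}$.

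*Analysis of the pruning.* Let $S$ be the returned set. By (6), $\Omega(S)\le4\tau/\kappa$. If $j\in S\setminus N$, Lemma 2(d) and (6) give
$$\widehat\Psi_{\max}(S\setminus\{j\})\le6q^3\tau/\kappa+\eta\le\tau' .$$
Hence $\widehat N(i)\subseteq N$.

Now suppose that $\alpha_{ij}^2>\tau'/(\kappa\delta^{4s_*})$. By Lemma 2(c) and (6), every set $S'$ with $j\notin S'$ and $|S'|\le s_*$ has
$$\widehat\Psi_{\max}(S')>2\tau'-\eta\ge\tau'\ge\tau .$$
The returned set must therefore contain $j$, and $j$ survives the pruning. Since $m\ge n/7$, we have $\eta\le42(s_*+r+4)\psi(n,K,p)$. Hence $\tau'/(\kappa\delta^{4s_*})<C\psi(n,K,p)$ for a suitable $C(q,r,d,\delta)$. The total failure probability is at most $4p^{-4}+p^{-7}\le1/p$.

*Running time.* Each value $\widehat\Psi(S,J)$ costs $O(nK)$ operations. A round needs at most $p^{r-1}$ such values. Each of the $p$ nodes needs $R=O(\log p)$ rounds and at most $s_*$ pruning tests. ∎

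## 5. Proof of Theorem 2

Fix $i$, and write $\lambda_l=\max_k\|\phi_{k,\{i,l\}}\|_\infty$. If $l\notin N$, each $\phi_{k,\{i,l\}}$ is a function of $x_i$ plus a function of $x_l$. We absorb it into the single-node terms, so that $\lambda_l=0$.

Items are now single nodes, and $Q=q$. Put $\Phi(S,l)=\Psi(S,\{l\})/Z(S)$, which lies in $[0,1]$ by Lemma 2(a). Call $j$ *strong* if $I^{(k)}_{ij}\ge\alpha$ for all $k$.

*Evaluation of the residual variance.* Let $\beta$ be any probability vector with $\lambda_l\le\lambda\beta_l$ for all $l$. Inequality (10) of Appendix B, with $h_a(x)=\sum_l\phi_{k,\{i,l\}}(a,x_l)$, gives
$$v_k(z)\le q\lambda\sum_l\beta_l\|\mathrm{Cov}_{\mu_{k,z}}(e_i,e_l)\|_F .$$
We average this with the probability weights $\langle\cdot\rangle_S/Z(S)$ and apply the Cauchy–Schwarz inequality. Together with Lemma 2(a), this yields
$$\max_l\Phi(S,l)\le\frac{V(S)}{Z(S)}\le q\lambda\Big(\sum_l\beta_l\Phi(S,l)\Big)^{1/2}.\tag{8}$$

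Next let $j\notin S$ be strong, and fix $k$. Choose two values $y,y'$ of $x_j$ that attain $I^{(k)}_{ij}$. For a setting of the other coordinates, let $\pi,\pi'$ be the two corresponding conditional laws of $X_i$. Let $\ell$ be the difference between the largest and the smallest value of $\log(\pi_a/\pi'_a)$. Because the model is pairwise, $\ell$ does not depend on the other coordinates.

We have $\pi_a\ge e^{-\ell}\pi'_a$ for all $a$, so $\frac12\|\pi-\pi'\|_1\le\ell$. Hence $\ell\ge\alpha$. Condition (C2) gives $\ell\le\|\pi-\pi'\|_1/\delta$. Thus $\|\pi-\pi'\|_2^2\ge\delta^2\alpha^2/q$ for every setting of the other coordinates.

Given all coordinates except $i$ and $j$, both $y$ and $y'$ have probability at least $\delta$. The law of total variance now gives $v_k(z)\ge v_0:=\delta^4\alpha^2/q$. Therefore
$$V(S)/Z(S)\ge v_0\quad\text{whenever $S$ omits a strong node.}\tag{9}$$

*The modified search.* Redefine
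$$\tau=\frac{v_0^2}{2q^2\lambda^2},\qquad b=\frac{\tau^2}{16q^2\lambda^2},\qquad\varepsilon=\frac{b^2}2,$$
and define $s_0$, $\rho$ and $R$ by (1). Use four samples from each network. Let $\widehat Z(S)$ be the fraction of networks whose four samples agree on $S$. Put $\widehat\Phi=\widehat\Psi/\widehat Z$, with $\widehat\Phi=0$ if $\widehat Z=0$.

Both $\widehat\Psi$ and $\widehat Z$ are unbiased averages of $K$ independent terms in $[-1,1]$. Let $K\ge C\log p$ with $C$ large. By Hoeffding's inequality and a union bound, with probability at least $1-1/(2p)$ both are within $bq^{-3s_0}/4$ of their means for all $i$, all $l$ and all $|S|\le s_0$. Since $Z(S)\ge q^{-3s_0}$ and $\Phi\le1$, this implies $|\widehat\Phi-\Phi|\le b$. Fix such data.

Run the search with $H=\emptyset$. Stop when $\widehat\Phi(S,l)\le\tau$ for all $l\ne i$, and let $F$ consist of the items with $\widehat\Phi(S,l)\ge2b$. The search *without $j$* is the same, except that $j$ is removed from the items; the stopping test still ranges over all $l\ne i$.

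The algorithm first runs the full search and obtains a set $S^\circ$, taken to be empty if the search does not stop. It puts $j\in S^\circ$ into $\widehat N(i)$ if the search without $j$ does not stop within $R$ rounds. The graph $\widehat G$ is formed as before.

*Analysis of the search.* If a search stops at $S$, then $\Phi(S,l)\le\tau+b<2\tau$ for all $l$. By (8), $V(S)/Z(S)<v_0$. By (9), $S$ contains every strong node. In particular, the search without a strong node never stops.

Now consider the full search, or the search without some $j\notin N$. In both cases $\beta$ can be chosen to be supported on the items. In a round that does not stop, $\max_l\Phi(S,l)\ge\tau/2$, so (8) gives $\sum_l\beta_l\Phi(S,l)\ge4b$. Since $\Phi\le1$, the items with $\Phi(S,l)\ge3b$ have $\beta$-mass at least $b$. They all lie in $F$, so $\beta(F)\ge b$.

Apply Lemma 4 with $H=\emptyset$, $B=\emptyset$ and $u_k\equiv1$. With probability at least $\rho$, we have $\sum_lw_l\Phi(S,l)\le b^2/2$. Every $l\in F$ has $\Phi(S,l)\ge b$, so in that case $w(F)\le b/2$. By Lemma 5, the search stops with probability at least $1-p^{-8}$.

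There are at most $p^2$ possible searches. Except with probability $p^{-6}$, every $\widehat N(i)$ thus contains all strong nodes and no node outside $N$. The total failure probability is at most $1/(2p)+p^{-6}\le1/p$. Each node runs at most $s_0$ searches, each costing $O(Kp\log p)$ operations. ∎

## 6. Proof of Theorem 3

The two constructions follow the moment-matching idea of Canonne et al. (2018) and the single-edge ensemble of Santhanam and Wainwright (2012). Define $g:[q]\to\{-1,0,1\}$ by $g(1)=1$, $g(2)=-1$ and $g=0$ elsewhere.

*The case $n\le3$.* Choose $u\in(0,1/3]$ with $2u^2/(q(1-u^2))=\alpha$, and let
$$P_\varphi(x)=q^{-p}\big(1+\sqrt2\,u\,[\,g(x_1)\cos\varphi+g(x_2)\sin\varphi\,]\big).$$
If $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$, this is a product distribution. If these angles are shifted by $\pi/4$, the conditional law of $X_1$ is
$$\frac1q\Big(1\pm\frac{u\,g(x_1)}{1\pm u\,g(x_2)}\Big),$$
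and similarly for $X_2$. The only edge is then $\{1,2\}$, and its influence is $\frac uq\big(\frac1{1-u}-\frac1{1+u}\big)=\alpha$. For all eight angles, the conditional probabilities are at least $1/(2q)$ and the pair potential can be taken to be bounded by $\log3$.

The probability of any $n$ samples is a trigonometric polynomial in $\varphi$ of degree at most $3$. Its average over four equally spaced angles equals its constant term. Draw the angles of the $K$ networks independently and uniformly, either all from the first set or all from the shifted set. The data have the same law in both cases, while the graphs differ. Every estimator therefore errs with probability at least $1/2$ on some family.

*The case $\alpha^2\le\psi/8$.* Draw a pair $\{i,j\}$ uniformly, draw independent uniform signs $\sigma_1,\dots,\sigma_K$, and let
$$P_k(x)=q^{-p}\Big(1+\frac{q\alpha}2\,\sigma_k\,g(x_i)g(x_j)\Big).$$
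These families belong to the stated class. Given the pair, the $\chi^2$-divergence between the law of one network's $n$ samples and the uniform law satisfies
$$1+\chi^2=\tfrac12\big[(1+\alpha^2)^n+(1-\alpha^2)^n\big]\le\cosh(n\alpha^2).$$
The Kullback–Leibler divergence is at most $\log(1+\chi^2)$. The mutual information between the pair and the data is therefore at most $K\min\{n\alpha^2,n^2\alpha^4\}$.

Put $t=(\log p)/K$. The hypothesis gives $n\alpha^2\le\max\{\sqrt t,t\}/4$, so the mutual information is at most $(\log p)/4$. By Fano's inequality, the error probability is at least
$$1-\frac{(\log p)/4+\log2}{\log\binom p2}\ge\frac12\qquad\text{for }p\ge7.\qquad∎$$

## 7. Conclusions

We have shown that the graph shared by arbitrarily different Markov networks can be learned without exhaustive search as soon as it can be identified at all, that is, from four samples per network. For bounded degree, the algorithm attains the optimal order of the threshold in $n$, $K$ and $p$.

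Two questions remain. The first is whether the constant in Theorem 1 can be made singly exponential in $d$ with the same exponent of $p$ in the running time. The second is whether Theorem 2 extends to edges that are strong in only a fraction of the networks, with a polynomial dependence on $1/\alpha$. Our proof of Theorem 2 gives neither property.

## Appendix A. Proof of Lemma 1

Write $\Psi=\Psi(S,J)=K^{-1}\sum_k\|\Delta_k\|^2$. Let $W_k=\widehat\Delta_k-\Delta_k$ and $W'_k=\widehat\Delta'_k-\Delta_k$. These $2K$ arrays are independent, and
$$\widehat\Psi-\Psi=T_1+T_2,\qquad T_1=\frac1K\sum_k\Delta_k\cdot(W_k+W_k'),\qquad T_2=\frac1K\sum_kW_k\cdot W'_k .$$
Since $\|\xi\|\le1$, Hoeffding's lemma gives $\mathrm E\,e^{y\cdot W_k}\le e^{\|y\|^2/(2m)}$ for every fixed array $y$. The same bound holds for $W_k'$.

*Evaluation of $T_1$.* We have $\mathrm E\,e^{tT_1}\le e^{t^2\Psi/(mK)}$. With probability at least $1-2e^{-L}$,
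$$|T_1|\le2\sqrt{\frac{\Psi L}{mK}}\le\frac\Psi2+\frac{2L}{mK}.$$

*Evaluation of $T_2$.* Let $Y=\sqrt m\,\|W_k\|$. Then $\mathrm EY\le1$, and changing one pair of samples changes $Y$ by at most $2/\sqrt m$. McDiarmid's inequality gives $\Pr(Y>1+x)\le e^{-x^2/2}$. Since $Y^2\le2+2(Y-1)_+^2$,
$$\mathrm E\,e^{uY^2}\le\frac{e^{2u}}{1-4u}\le e^{10u}\qquad\text{for }0\le u\le\tfrac18 .$$
Conditioning on $W_k$, we obtain for $|t|\le m/2$
$$\mathrm E\,e^{tW_k\cdot W_k'}\le\mathrm E\,e^{t^2Y^2/(2m^2)}\le e^{5t^2/m^2}.$$
Apply Chernoff's bound to $\pm KT_2$ with $t=m\min\{1/2,\sqrt{L/(5K)}\}$. With probability at least $1-2e^{-L}$,
$$|T_2|\le\frac{2L}{Kt}\le\frac1m\Big(5\sqrt{\frac LK}+\frac{4L}K\Big).$$
Adding the two bounds proves (2). ∎

## Appendix B. Proof of Lemma 2

Fix $k$ and $z$, and abbreviate $\mu=\mu_{k,z}$, $\pi=\pi_k$, $v=v_k(z)$ and $\omega=\omega_k(z)$. Let $X,X'$ be independent with law $\mu$.

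*Part (a).* Applying the Cauchy–Schwarz inequality to each entry gives
$$\|\mathrm{Cov}_\mu(\pi,e_J)\|_F^2\le v\sum_y\mathrm{Var}_\mu(\mathbf 1\{X_J=y\})\le v .$$
Moreover, $v\le\mathrm E_\mu\|\pi\|_2^2\le1$ and $v=\frac12\mathrm E\|\pi(X)-\pi(X')\|_2^2\le\omega^2$.

*Part (b).* We start with an inequality that needs no degree bound. Let $h_1,\dots,h_q$ be functions of $x_{-i}$ such that $h_a(x)-\log\pi_a(x)$ is a function of $a$ plus a function of $x$. Then
$$
\begin{aligned}
\sum_a\mathrm{Cov}_\mu\big(\mathbf 1\{X_i=a\},h_a\big)&=\tfrac12\,\mathrm E\sum_a\big(\pi_a(X)-\pi_a(X')\big)\log\frac{\pi_a(X)}{\pi_a(X')}\\
&\ge\tfrac12\,\mathrm E\|\pi(X)-\pi(X')\|_1^2\ \ge\ v .
\end{aligned}\tag{10}
$$
The first inequality is Pinsker's inequality applied in both directions.

Assume $\omega>0$, and put $N'=N\setminus S$. On the support of $\mu$, $\pi$ is a function of $x_{N'}$. By (C2) and the chain rule, every value of $X_{N'}$ has $\mu$-probability at least $\delta^d$. Hence
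$$\tfrac12\mathrm E\|\pi(X)-\pi(X')\|_1^2\ge\delta^{2d}\omega^2 .$$

Fix $x^\circ$ with $x^\circ_S=z$, and take
$$h_a(x)=\log\frac{\pi_a(x)}{\pi_1(x)}-\log\frac{\pi_a(x^\circ)}{\pi_1(x^\circ)} .$$
By (C2), $|h_a|\le\omega/\delta$ on the support of $\mu$. There, Möbius inversion gives $h_a(x)=\sum_{J\subseteq N'}g_J(a,x_J)$, where
$$g_J(a,x_J)=\sum_{A\subseteq J}(-1)^{|J\setminus A|}\,h_a(x_A,x^\circ_{-A}).$$
We have $g_\emptyset=0$. By (C1), $h_a$ is a sum of functions of at most $r-1$ coordinates, so $g_J=0$ when $|J|\ge r$. Each remaining $g_J$ is a matrix with at most $q^r$ entries, all bounded by $2^r\omega/\delta$. Substituting into (10) gives
$$\delta^{2d}\omega^2\le\frac{(4q)^{r/2}\,\omega}{\delta}\sum_{\text{items }J\subseteq N}\|\mathrm{Cov}_\mu(e_i,e_J)\|_F .$$
The sum has at most $D$ terms. By the Cauchy–Schwarz inequality,
$$\sum_{\text{items }J\subseteq N}\|\mathrm{Cov}_\mu(e_i,e_J)\|_F^2\ge D\kappa\,\omega^2,$$
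and this also holds when $\omega=0$. Applying $\langle\cdot\rangle_S$ and taking the largest term proves (b).

*Part (c).* For each $k$, choose $x,x'$ that attain $I^{(k)}_{ij}$. They differ only at $j\notin S$, so they share a value $z$ on $S$. For this $z$, we have $\omega_k(z)\ge2I^{(k)}_{ij}$ and $P_k(X_S=z)\ge\delta^{|S|}$. Keeping only these terms of $\Omega(S)$ proves (c).

*Part (d).* Let $z'$ be the restriction of $z$ to $S\setminus\{j\}$. Since $j\notin N$, we have $\omega_k(z)=\omega_k(z')$. By convexity, the sum of $P_k(X_S=z)^4$ over the $q$ extensions $z$ of $z'$ is at least $q^{-3}P_k(X_{S\setminus\{j\}}=z')^4$. ∎
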